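# The range of coherent routing is undecidable in networks with two types of node fault

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle sent along two noisy paths in superposition can sometimes carry classical data over arbitrarily long distances, even though neither path can do so alone. For independent links, this is known to happen exactly when the vacuum interference operator of a link has singular value 1. Here we ask what remains of this test when the nodes suffer independent, undetected faults, each affecting the two adjacent links. We assume that a node works correctly with probability above 1/2 and that the capacity of a single path vanishes with its length. For one type of fault, and for qubit messages, we find finite tests for unlimited range and show that at most two different repeaters are needed. For two types of fault, we construct a network with six-dimensional messages whose range is unlimited, but only if infinitely many different repeaters are used. In a fixed larger dimension, we prove that no algorithm can decide whether the range is unlimited. This holds however rare the faults are.

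## I. Introduction

A quantum particle can traverse several transmission lines in a coherent superposition. The resulting interference can filter errors [1] and increase communication capacities [2–4]. Kristjánsson, Zhong, Munson and Chiribella [5] extended this idea to paths with many intermediate nodes, each of which may apply a repeater operation. They showed that two paths can sustain a non-zero classical rate at arbitrary distance while the capacity of each path tends to zero. They also characterised this effect: it occurs exactly when the vacuum interference operator of a link has singular value 1. In that case, one unitary repeater, copied at every node, is enough.

This characterisation assumes that successive links are independent. So do the corresponding results for a single path, which relate the long-distance rate to the zero-error capacity [6] and the survival of entanglement to correctable subspaces [7]. Correlated noise was studied in Refs. [3, 8], but there the correlations connect different branches of the superposition, and each path contains one or two channels. Correlations *along* a long path seem not to have been considered. They arise whenever a fault at a node, such as a misalignment, disturbs both the incoming and the outgoing link.

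In this paper, we ask whether the range of coherent routing can still be read off from the links when such faults occur. We work with two independent copies of a path whose own capacity vanishes with distance, and whose nodes are more likely to work than to fail. The answer depends sharply on the number of fault types. With one type, the singular-value test is replaced by a numerical-range test. With two types, the problem is undecidable, even for a fixed message dimension. For sufficiently rare faults, no algorithm can distinguish networks whose capacity decays exponentially from networks that transmit at least 0.32 bits per particle at every distance.

Uncomputability is known in other communication problems. Elkouss and Pérez-García [9] obtained it for channels with a long-term memory driven by the input, and a recent preprint reports it for the quantum capacity [10]. In our networks there is no memory between particles, non-adjacent links are independent, and the positive rate needs no entangled coding. Our reduction starts from the immortality problem for Turing machines and piecewise affine maps [11–13]. The new step is to show that preserving interference can force the repeaters to iterate such a map.

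## II. Results

**Networks with faulty nodes.** We use the framework of Refs. [3, 5]. The message space $\mathcal H$ has finite dimension $d\ge2$. A device is a vacuum-extended channel $\widetilde{\mathcal E}$, with Kraus operators $E_i\oplus\alpha_i|\mathrm{vac}\rangle\langle\mathrm{vac}|$. Its vacuum interference operator is $F=\sum_i\bar\alpha_iE_i$, and satisfies $\|F\|\le1$. Since $\widetilde{\mathcal E}(|\psi\rangle\langle\mathrm{vac}|)=F|\psi\rangle\langle\mathrm{vac}|$, these operators multiply under concatenation and average under mixing.

A path consists of nodes $0,\dots,n$ joined by $n$ links. Node $k$ is in a state $v_k\in\{0,\dots,t\}$, where $0$ denotes normal operation and $1,\dots,t$ are the types of fault. The states are independent and are drawn afresh for each particle, with probabilities $p_v>0$. Throughout, we assume
$$\beta:=2p_0-1>0 .$$
A link from a node in state $v$ to a node in state $w$ acts as a channel $\widetilde{\mathcal E}_{wv}$, with vacuum interference operator $F_{wv}$. A *network* is specified by these channels and probabilities. The case $t=0$ is the setting of Theorem 1 of Ref. [5].

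Each intermediate node applies a *repeater*, namely an arbitrary vacuum-extended channel $\widetilde{\mathcal R}_k$, with vacuum interference operator $G_k$. The repeater may depend on the position $k$, but not on the unknown states of the nodes. Every unitary $G_k$ is available, through the gate $G_k\oplus|\mathrm{vac}\rangle\langle\mathrm{vac}|$. Averaged over the faults, the path acts on the message as a channel $\mathcal T_n$, with vacuum interference operator
$$F_n=\mathbb E\left[F_{v_nv_{n-1}}G_{n-1}\cdots F_{v_2v_1}G_1F_{v_1v_0}\right].\tag{1}$$
The particle is sent through two independent copies of the path in an equal superposition. The output is [3, 5]
$$\mathcal S_n(\rho)=\mathcal T_n(\rho)\otimes\frac I2+F_n\rho F_n^\dagger\otimes\frac{\sigma_x}2,\tag{2}$$
where the second factor is the path qubit.

Let $C$ denote the classical capacity, and let $C_n$ be the supremum of $C(\mathcal S_n)$ over all repeaters. The network has *unlimited range* if $\limsup_nC_n>0$. It is *opaque* if the supremum of $C(\mathcal T_n)$ over all repeaters tends to zero. Opacity is our counterpart of the hypothesis made in Ref. [5], and ensures that any long-distance communication is due to interference.

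To state rates, let $c(s)$ be the capacity of the binary channel whose two inputs produce the output $+$ with probabilities $1/2$ and $(1+s)/2$. This function is continuous and non-decreasing on $[0,1]$, and positive for $s>0$. Its maximum is $c(1)=\log_2(5/4)\approx0.322$, the rate found in Ref. [5].

**Z-channels with misaligned nodes.** Consider the $Z$-channel of Ref. [5], with non-zero error probability and vacuum interference operator $|0\rangle\langle0|$. Suppose that its input and output undergo unitaries depending on the states of the two adjacent nodes. Then $F_{wv}=|b_w\rangle\langle a_v|$ for some unit vectors $a_v,b_w$. The network is opaque, because every link contracts trace distances by a fixed factor. Equation (1) gives
$$F_n=|\bar b\rangle\langle\bar a|\;\prod_{k=1}^{n-1}\sum_vp_v\langle a_v|G_k|b_v\rangle ,$$
where $\bar a=\sum_vp_va_v$ and $\bar b=\sum_vp_vb_v$.

A factor in this product can have modulus 1 exactly when one repeater maps every $b_v$ to $a_v$, that is, when $\langle b_v|b_w\rangle=\langle a_v|a_w\rangle$ for all $v,w$. In that case the range is unlimited. Yet the averaged link has vacuum interference operator $|\bar b\rangle\langle\bar a|$, whose norm is below 1 as soon as two of the $a_v$ differ. The singular-value test, applied to the averaged link, therefore gives the wrong answer.

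**Characterisation of the networks with unlimited range.** The example suggests keeping track of one vector for each state of a node. Consider families $x=(x_0,\dots,x_t)$ of vectors in $\mathcal H$, with inner product $\langle x,y\rangle=\sum_vp_v\langle x_v|y_v\rangle$. Define
$$(Kx)_w=\sum_vp_vF_{wv}x_v,\qquad J\phi=(\phi,\dots,\phi).\tag{3}$$
Letting operators on $\mathcal H$ act componentwise, Eq. (1) becomes
$$F_n=J^\dagger KG_{n-1}K\cdots G_1KJ.\tag{4}$$
The map $J$ is an isometry, and $K$ is a contraction (see Methods). Let $L=\ker(I-K^\dagger K)$ be the subspace on which $K$ preserves the norm. Let $\Gamma(x)$ be the Gram matrix with entries $\langle x_v|x_w\rangle$. A *chain* is a finite or infinite sequence of unit vectors $x^1,x^2,\ldots\in L$ whose consecutive terms satisfy
$$\Gamma(x^{k+1})=\Gamma(Kx^k).\tag{5}$$

**Theorem 1.** *For an opaque network with $p_0>1/2$, the following are equivalent:*

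1. *The range is unlimited.*
2. *There exists an infinite chain.*
3. *There exists an infinite sequence of unitary repeaters for which $\liminf_nC(\mathcal S_n)\ge c(\beta^4)$.*

*If there is no infinite chain, then $\|F_n\|$ decays exponentially, uniformly over all repeaters.*

The proof is in Appendix A. For $t=0$, Eq. (5) holds automatically, and condition 2 reduces to the singular-value test of Ref. [5]. For $t\ge1$, Eq. (5) couples each node to the next, so condition 2 is no longer a finite test.

**Finite tests for one type of fault and for qubits.** In two cases, an infinite chain can be replaced by a periodic one. For $t=1$, let $\Delta$ be the operator on $L$ defined by
$$\langle x,\Delta x\rangle=\langle(Kx)_0|(Kx)_1\rangle-\langle x_0|x_1\rangle .$$
Its numerical range is the set of values of $\langle x,\Delta x\rangle$ on unit vectors of $L$.

**Theorem 2.** *Consider an opaque network with $p_0>1/2$.*

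1. *If $t=1$, the range is unlimited if and only if the numerical range of $\Delta$ contains $0$. The same unitary repeater can then be used at every node.*
2. *If $d=2$ and $t$ is arbitrary, the range is unlimited if and only if there are unit vectors $x,y\in L$ with $\Gamma(Kx)=\Gamma(y)$ and $\Gamma(Ky)=\Gamma(x)$. Two alternating unitary repeaters then suffice.*

*Both tests are decidable for networks specified by algebraic numbers.*

The proof is in Appendix B.

**Two types of fault.** For $t=2$, the Gram matrix contains three overlaps. The next lemma uses two of them to impose constraints, and the third to pass a complex number from node to node. Below, "rational" means having rational real and imaginary parts.

**Lemma 1.** *Let $Q_1,Q_2,X,Y$ be $r\times r$ matrices, with $r\ge2$. Call a unit vector $z\in\mathbb C^r$ admissible if $\langle z|Q_1|z\rangle=\langle z|Q_2|z\rangle=0$, and assume that no two admissible vectors are orthogonal. For any positive probabilities $p_0,p_1,p_2$ with $p_0>1/2$, there is a network with $t=2$ and $d=3r$ such that:*

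*(a) Under a unitary identification of $L$ with $\mathbb C^r$, Eq. (5) reads*
$$z_k\text{ is admissible},\qquad\langle z_{k+1}|X|z_{k+1}\rangle=\langle z_k|Y|z_k\rangle.\tag{6}$$

*(b) $C(\mathcal T_n)$ decays exponentially, uniformly over all repeaters. In particular, the network is opaque.*

*(c) If a chain of length $n$ exists, then $C_n\ge c(\beta^4)$.*

*If the four matrices are rational, one can compute such a network with $d=6r$ and rational Choi matrices.*

The proof is in Appendix C. A first consequence is that periodic repeaters no longer suffice.

**Theorem 3.** *For any positive probabilities $p_0,p_1,p_2$ with $p_0>1/2$, there is an opaque network with $t=2$ and $d=6$ such that $C_n\ge c(\beta^4)$ for every $n$, whereas the capacity decays exponentially if the repeaters are drawn from any fixed finite set.*

Our main result is that, for two types of fault, no algorithmic test exists.

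**Theorem 4.** *There is a fixed dimension $d$ with the following property. Fix any positive probabilities $p_0,p_1,p_2$ with $p_0>1/2$. No algorithm, given the rational Choi matrices of an opaque network with $t=2$ and message dimension $d$, can decide which of the following holds, even with the promise that one of them does:*

*(i) $C_n\ge c(\beta^4)$ for every $n$;*

*(ii) $C_n$ decays exponentially.*

*Moreover, in case (ii), the lengths $n$ for which $C_n\ge c(\beta^4)$ are not bounded by any computable function of the input.*

Theorems 3 and 4 are proved in Appendices D and E. As the faults become rare, $c(\beta^4)$ tends to $\log_2(5/4)$. Thus the gap between (i) and (ii) stays open arbitrarily close to the fault-free setting.

## III. Discussion

The range of an opaque network with $p_0>1/2$ is determined by a singular value when there are no faults, and by a numerical range when there is one type of fault. With two types, no algorithm determines it in general. The threshold has a geometric origin. Two vectors have a single overlap, whose possible changes across a link form a convex set, so averaging a long chain yields a stationary one. Three overlaps suffice to enforce a discrete choice, and hence a step of a computation.

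The freedom to tune repeaters continuously matters here. Undecidability is well known for products drawn from a finite set of matrices [14]. Our matrices, however, are Euclidean contractions, and for finitely many of these a non-decaying product can always be chosen periodic [15].

Like the characterisation in Ref. [5], our results concern an idealised setting with no additional dephasing of the path. The networks in Theorems 3 and 4 are specially constructed, and we have not optimised the dimension in Theorem 4. It remains open whether periodic repeaters suffice for $3\le d\le5$, and in which dimension undecidability begins.

## IV. Methods

*Capacity and vacuum interference.* For fixed $d$ and any repeaters,
$$c(\|F_n\|^2)\le C(\mathcal S_n)\le C(\mathcal T_n)+\eta(\|F_n\|^2),\tag{7}$$
where $\eta(\delta)=O(\delta\log(1/\delta))$ as $\delta\to0$.

For the lower bound, let $s_1\ge s_2$ be the two largest singular values of $F_n$. Write $F_n\phi_i=s_i\zeta_i$, with orthonormal pairs $\phi_1,\phi_2$ and $\zeta_1,\zeta_2$. The receiver measures the $\pm1$-valued observable $(2|\zeta_1\rangle\langle\zeta_1|-I)\otimes\sigma_x$. By Eq. (2), its mean is $s_1^2$ on input $\phi_1$ and $-s_2^2$ on input $\phi_2$. Some mixture of these two inputs has mean zero. Using that mixture and $\phi_1$ as letters gives the rate $c(s_1^2)$.

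For the upper bound, Eq. (2) shows that $\mathcal S_n$ is within $\|F_n\|^2$ of the channel $\rho\mapsto\mathcal T_n(\rho)\otimes I/2$ in diamond norm. Leung and Smith [16] proved that two channels with output dimension $D$ and diamond distance at most $\delta\le1/2$ have classical capacities differing by at most $8\delta\log_2D+4h(\delta)$, where $h$ is the binary entropy. This gives Eq. (7).

*The norm-preserving subspace.* By convexity and the bound $\|F_{wv}\|\le1$,
$$\|Kx\|^2\le\sum_{w,v}p_wp_v\|F_{wv}x_v\|^2\le\|x\|^2 .$$
The conditions for equality show that $x\in L$ if and only if
$$F_{wv}x_v=(Kx)_w\quad\text{and}\quad\|F_{wv}x_v\|=\|x_v\|\qquad\text{for all }v,w.\tag{8}$$
In particular, for $x\in L$, all components of $x$ and of $Kx$ have norm $\|x\|$. Since $J^\dagger y=\sum_vp_vy_v$, the triangle inequality gives
$$\|J^\dagger y\|\ge\beta\|y\|\qquad\text{for }y\in L\text{ and for }y\in KL.\tag{9}$$
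We also use the fact that a contraction $M$ with $\|Mx\|=\|x\|$ satisfies $M^\dagger Mx=x$.

## Appendices

### Appendix A: Proof of Theorem 1

$1\Rightarrow2$: Suppose that there is no infinite chain. Consider the set of infinite sequences of unit vectors in $L$ whose first $\ell$ terms form a chain. These sets are compact and nested, with empty intersection. Hence, for some $\ell$, there is no chain of length $\ell$.

Let $\lambda$ be the maximum of $\|KG_{\ell-1}K\cdots G_1K\|$ over all contractions $G_k$ on $\mathcal H$. Suppose that $\lambda=1$, and choose contractions and a unit vector $x^1$ attaining it. Set $x^{k+1}=G_kKx^k$ for $k<\ell$. Every factor preserves the norm along this sequence, so $x^1,\dots,x^\ell\in L$. Moreover, $G_k$ preserves the norm of each component of $Kx^k$. Thus $G_k^\dagger G_k$ fixes these components, and $\Gamma(x^{k+1})=\Gamma(Kx^k)$. This is a chain of length $\ell$, a contradiction.

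Therefore $\lambda<1$, and Eq. (4) gives $\|F_n\|\le\lambda^{\lfloor n/\ell\rfloor}$ for all repeaters. This proves the last assertion of the theorem. By opacity and Eq. (7), $C_n\to0$.

$2\Rightarrow3$: Families with equal Gram matrices are related by a unitary on $\mathcal H$. Hence we can choose unitaries $G_k$ with $G_kKx^k=x^{k+1}$. The contraction $M_n=KG_{n-1}\cdots G_1K$ preserves the norm of $x^1$, so $M_n^\dagger M_nx^1=x^1$.

Put $\phi=J^\dagger x^1/\|J^\dagger x^1\|$ and $y^n=M_nJ\phi$. By Eq. (9),
$$\|y^n\|\ge|\langle M_nx^1,y^n\rangle|=|\langle x^1,J\phi\rangle|=\|J^\dagger x^1\|\ge\beta .$$
The norms $\|y^n\|$ are non-increasing and therefore converge. Thus
$$\langle G_ny^n,(I-K^\dagger K)G_ny^n\rangle=\|y^n\|^2-\|y^{n+1}\|^2\longrightarrow0 .$$
The operator $I-K^\dagger K$ is positive with kernel $L$, so the distance from $G_ny^n$ to $L$ tends to zero. The distance from $y^{n+1}$ to $KL$ then tends to zero as well. Using Eq. (9) again,
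$$\liminf_n\|F_n\phi\|=\liminf_n\|J^\dagger y^n\|\ge\beta^2 .$$
Equation (7) gives condition 3.

$3\Rightarrow1$: This follows from $c(\beta^4)>0$. ∎

### Appendix B: Proof of Theorem 2

Each stated condition gives an infinite chain of period 1 or 2. The unitaries in Appendix A can then be chosen with the same period. Both conditions ask whether a finite system of polynomial equations has a real solution, which is decidable by Tarski's theorem [17]. It remains to derive the conditions from an infinite chain $(x^k)$.

*One type of fault.* For a unit vector $x\in L$, the matrices $\Gamma(x)$ and $\Gamma(Kx)$ have unit diagonal. They are therefore equal exactly when $\langle x,\Delta x\rangle=0$. Put $g_k=\langle x^k_0|x^k_1\rangle$. By Eq. (5),
$$\frac1n\sum_{k=1}^n\langle x^k,\Delta x^k\rangle=\frac{g_{n+1}-g_1}{n}\longrightarrow0 .$$
The numerical range is compact, and it is convex by the Toeplitz–Hausdorff theorem [18]. Hence it contains $0$.

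*Qubit messages.* Gram matrices do not depend on the overall phase of a family. If the chain visits at most two rays, it either repeats a ray immediately or alternates, and we are done. Assume that it visits at least three rays.

By Eq. (8), the maps $A_v:x\mapsto x_v$ and $B_v:x\mapsto(Kx)_v$ are isometries from $L$ to $\mathbb C^2$. Thus $\dim L=2$, and we may regard them as $2\times2$ unitaries. Put $\delta_v=\det B_v/\det A_v$.

Suppose first that all $\delta_v$ are equal. Choose a unitary $G$ with $GB_vx^1=A_vx^2$ for all $v$. The unitaries $A_v^\dagger GB_v$ have the same determinant and agree on $x^1$, so they coincide. A unit eigenvector $x$ of this common unitary satisfies $GKx=e^{i\theta}x$. Hence $\Gamma(Kx)=\Gamma(x)$.

Suppose now that the $\delta_v$ are not all equal. Let $\mathfrak A$ be the space of operators on $L$ whose expectation is constant along the chain. Three distinct points of the Bloch sphere are not collinear. Hence $\mathfrak A$ consists either of the scalars or of the operators diagonal in one orthonormal basis. In both cases it is an algebra.

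The numerical range of a $2\times2$ unitary is the chord joining its eigenvalues. By Eq. (5), every value $\langle x^k,B_v^\dagger B_wx^k\rangle$ lies on the chords of both $B_v^\dagger B_w$ and $A_v^\dagger A_w$. If two distinct values occur, these chords coincide. The two unitaries then have the same determinant, so $\delta_v=\delta_w$. Consequently, $B_v^\dagger B_w\in\mathfrak A$ whenever $\delta_v\ne\delta_w$.

If $\delta_v=\delta_w$, choose $u$ with $\delta_u\neq\delta_v$. Then $B_v^\dagger B_w=(B_v^\dagger B_u)(B_u^\dagger B_w)\in\mathfrak A$ as well. Thus $\Gamma(Kx^k)$ is independent of $k$, and $\Gamma(Kx^2)=\Gamma(Kx^1)=\Gamma(x^2)$. ∎

### Appendix C: Proof of Lemma 1

*Construction.* Choose a rational $\kappa>0$ so small that the block matrices
$$\Lambda_A=\begin{pmatrix}I&0&0\\0&I&\kappa X\\0&\kappa X^\dagger&I\end{pmatrix},\qquad
\Lambda_B=\begin{pmatrix}I&\kappa Q_1&\kappa Q_2\\\kappa Q_1^\dagger&I&\kappa Y\\\kappa Q_2^\dagger&\kappa Y^\dagger&I\end{pmatrix}$$
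are positive definite. The block columns of their square roots are isometries $A_v,B_v:\mathbb C^r\to\mathbb C^{3r}$, for $v=0,1,2$, with
$$A_v^\dagger A_w=(\Lambda_A)_{vw},\qquad B_v^\dagger B_w=(\Lambda_B)_{vw}.\tag{10}$$
Define the channels
$$\mathcal D_v(\rho)=A_v^\dagger\rho A_v+\mathrm{Tr}\big[(I-A_vA_v^\dagger)\rho\big]\frac Ir,\qquad\mathcal E_{wv}(\rho)=B_w\mathcal D_v(\rho)B_w^\dagger .$$
Extend $\mathcal E_{wv}$ by assigning vacuum amplitude 1 to the Kraus operator $B_wA_v^\dagger$, and amplitude 0 to the Kraus operators of the second term. Then $F_{wv}=B_wA_v^\dagger$.

For the rational version, Gaussian elimination writes each block matrix as $U^\dagger DU$, with $U$ rational and $D$ positive, rational and diagonal. By Lagrange's four-square theorem, $D=D_1^\dagger D_1+D_2^\dagger D_2$ for rational complex diagonal matrices $D_1,D_2$. Stacking $D_1U$ above $D_2U$ gives isometries into $\mathbb C^{6r}$ that satisfy Eq. (10). The resulting Choi matrices are rational. The rest of the proof applies to both versions.

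*(a)* By Eq. (8), $x\in L$ exactly when each $x_v$ lies in the range of $A_v$ and $A_v^\dagger x_v$ is independent of $v$. Thus $x_v=A_vz$ for some $z\in\mathbb C^r$ with $\|z\|=\|x\|$, and $(Kx)_v=B_vz$. Equation (5) becomes
$$\langle z_{k+1}|A_v^\dagger A_w|z_{k+1}\rangle=\langle z_k|B_v^\dagger B_w|z_k\rangle\qquad\text{for all }v,w.$$
The pairs $(0,1)$ and $(0,2)$ say that $z_k$ is admissible. The pair $(1,2)$ gives the remaining condition in Eq. (6).

*(b)* For a channel $\mathcal R$ on $\mathcal H$, define a channel on $\mathbb C^r$ by
$$\mathcal N_{\mathcal R}(\tau)=\sum_vp_v\,\mathcal D_v\big(\mathcal R(B_v\tau B_v^\dagger)\big).$$
The node states are independent, so $\mathcal T_n$ equals $\mathcal N_{\mathcal R_{n-1}}\circ\cdots\circ\mathcal N_{\mathcal R_1}$, preceded and followed by fixed channels.

Let $z,z'$ be orthonormal. One of them, say $z$, is not admissible. By Eq. (10), $B_0z$ is then not orthogonal to $B_vz$ for some $v\in\{1,2\}$. No channel maps non-orthogonal states to states with orthogonal supports, whereas $A_0$ and $A_v$ have orthogonal ranges. Hence, for $u=0$ or $u=v$, the state $\mathcal R(B_u|z\rangle\langle z|B_u^\dagger)$ has positive weight outside the range of $A_u$.

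The second term of $\mathcal D_u$ now makes $\mathcal N_{\mathcal R}(|z\rangle\langle z|)$ full rank. Its trace distance from $\mathcal N_{\mathcal R}(|z'\rangle\langle z'|)$ is therefore below 1. By compactness, this distance is at most some $\mu<1$ for all $\mathcal R,z,z'$.

Every traceless Hermitian matrix of trace norm 2 is a convex combination of differences of orthogonal pure states. Thus every $\mathcal N_{\mathcal R}$ contracts trace distances by the factor $\mu$. Since the dimension is fixed, $\mathcal T_n$ is exponentially close in diamond norm to a constant channel, uniformly over the repeaters. The continuity bound of Ref. [16] gives (b).

*(c)* Given a chain $x^1,\dots,x^n$, choose unitaries with $G_kKx^k=x^{k+1}$. Since $A_v^\dagger A_0=0$ for $v\ne0$, we have $KJA_0z_1=p_0Kx^1$. Hence $F_nA_0z_1=p_0J^\dagger Kx^n$. Equation (9) gives $\|F_n\|\ge p_0\beta\ge\beta^2$, and Eq. (7) gives (c). ∎

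### Appendix D: Proof of Theorem 3

Apply Lemma 1 with $r=2$ and
$$Q_1=\mathrm{diag}(1,-2),\qquad Q_2=0,\qquad X=|0\rangle\langle1|,\qquad Y=e^{i\alpha}X,$$
where $\alpha/\pi$ is irrational. Admissible vectors have $|\langle0|z\rangle|^2=2/3$, so no two are orthogonal. The vectors $z_k=(\sqrt2\,|0\rangle+e^{ik\alpha}|1\rangle)/\sqrt3$ form an infinite chain. Hence $C_n\ge c(\beta^4)$ for all $n$. In any chain, each step multiplies the non-zero number $\langle z_k|X|z_k\rangle$ by $e^{i\alpha}$. Thus no chain returns to its initial ray.

Now fix a finite set of repeaters, and consider the corresponding contractions $GK$. Lagarias and Wang [15] proved that a finite set of Euclidean contractions either has joint spectral radius below 1, or has a finite product of spectral radius 1. The complex case follows by identifying $\mathbb C$ with $\mathbb R^2$.

In the second alternative, some product has a unit eigenvector with an eigenvalue of modulus 1. As in Appendix A, its successive images form a chain. This chain returns to its initial ray, which is impossible. Hence the joint spectral radius is below 1, and $\|F_n\|$ decays exponentially. By Eq. (7) and Lemma 1(b), so does the capacity. ∎

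### Appendix E: Proof of Theorem 4

A *planar system* is a list of closed rectangles $P_1,\dots,P_m\subset\mathbb R^2$ and affine maps $f_1,\dots,f_m$, all with rational data. An *orbit* is a sequence of points in which each step satisfies $\xi_k\in P_j$ and $\xi_{k+1}=f_j(\xi_k)$ for some $j$. The following lemma is proved in Appendix F.

**Lemma 2.** *For some fixed $m$, it is undecidable whether a planar system with $m$ rectangles has an infinite orbit.*

*Encoding a planar system.* Identify $\mathbb R^2$ with $\mathbb C$. List the corners of the rectangles as $\gamma_1,\dots,\gamma_{4m}$, where $\gamma_i$ belongs to $P_{j(i)}$. Define
$$s_j=(2,\,j/m)^{\mathsf T},\qquad\nu_j=1+\|s_j\|^2\le6 .$$
No two of the vectors $s_j$ are parallel. Let $r=2+4m$, and write $z=(u,\omega)\in\mathbb C^2\oplus\mathbb C^{4m}$. Consider the Hermitian $2\times2$ matrix
$$H(z)=uu^\dagger-\sum_i|\omega_i|^2\,s_{j(i)}s_{j(i)}^{\mathsf T}.$$
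Define rational matrices $Q_1,Q_2,X,Y$ by
$$\langle z|Q_1|z\rangle=H_{11}(z)+\mathrm iH_{22}(z),\qquad\langle z|Q_2|z\rangle=H_{12}(z),$$
$$\langle z|X|z\rangle=\sum_i\nu_{j(i)}|\omega_i|^2\gamma_i,\qquad\langle z|Y|z\rangle=\sum_i\nu_{j(i)}|\omega_i|^2f_{j(i)}(\gamma_i).$$

A unit vector $z$ is admissible exactly when $H(z)=0$. In that case $\omega\neq0$. Since $uu^\dagger$ has rank at most one, $\omega$ is supported on the corners of a single rectangle $P_j$, and $uu^\dagger=\|\omega\|^2s_js_j^{\mathsf T}$. Normalisation gives $\|\omega\|^2=1/\nu_j$. The numbers $\lambda_i=\nu_j|\omega_i|^2$ therefore form a probability distribution on these corners. As $f_j$ is affine,
$$\xi:=\langle z|X|z\rangle\in P_j,\qquad\langle z|Y|z\rangle=f_j(\xi).\tag{11}$$

Conversely, any $\xi\in P_j$ is a convex combination $\sum_i\lambda_i\gamma_i$ of the corners of $P_j$. Take $u=s_j/\sqrt{\nu_j}$, with $\omega_i=\sqrt{\lambda_i/\nu_j}$ on these corners and $\omega_i=0$ elsewhere. This is an admissible vector satisfying Eq. (11).

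Finally, every admissible vector has $|u_1|^2=4/\nu_j\ge2/3$. Hence no two admissible vectors are orthogonal.

*The reduction.* Lemma 1 now produces an opaque network with rational Choi matrices, in the fixed dimension $d=6(2+4m)$. By Eqs. (6) and (11), it has an infinite chain exactly when the planar system has an infinite orbit. If such an orbit exists, Lemma 1(c) gives case (i). Otherwise, Theorem 1, Lemma 1(b) and Eq. (7) give case (ii). By Lemma 2, no algorithm distinguishes the two cases.

Suppose that the computable bound in the last assertion existed. Given a planar system, choose $n$ larger than the bound for its network. We can decide whether there is an orbit with $n$ steps by solving $m^n$ linear feasibility problems. If there is none, there is no infinite orbit. If there is one, it gives a chain of length $n$, so $C_n\ge c(\beta^4)$. This excludes case (ii), and so an infinite orbit exists. We would thus have an algorithm contradicting Lemma 2. ∎

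### Appendix F: Proof of Lemma 2

Without a bound on the number of pieces, results of this kind are in Refs. [12, 13]. Ben-Amram [19] treats a bounded number of pieces over the integers. We give a proof of the compact version needed here, using standard simulations.

Call a machine *immortal* if it runs forever from some configuration, with arbitrary internal state and arbitrary, possibly infinite, tape or stack contents. Hooper [11] proved that immortality of Turing machines is undecidable. We transform a Turing machine in four steps, each of which preserves both immortality and mortality.

*Step 1: two binary stacks.* Enlarge the alphabet to $2^h$ symbols, halting whenever a new symbol is read. Store the tape to the left of the head in one stack and the rest in another, using $h$ bits per cell. Each step of the Turing machine becomes a bounded sequence of pushes and pops. From any configuration, the resulting machine $M$ stops or reaches the start of a simulated step. At that point, any two infinite stacks encode a tape. Hence $M$ is immortal exactly when the Turing machine is. Let the integer $e$ encode the instruction table of $M$.

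*Step 2: a fixed interpreter.* Consider a program with two binary stacks and finitely many registers $R_1,R_2,\dots$ holding natural numbers. It repeats the following round.

1. Clear all registers except $R_1$, and add $e$ to $R_2$.
2. Look up state $R_1$ in the table encoded by $R_2$. Stop if this state is absent or halting.
3. Perform its push or pop, and write the next state to $R_1$.
4. Clear all registers except $R_1$.

Table lookup is primitive recursive. The round can therefore be written with forward branches and loops of the form "while $R\ne0$, decrement $R$ and execute a body that does not change $R$" [20]. By induction on the nesting depth, such code terminates from every line and for all register contents. Every infinite run thus reaches the start of a round, and simulates $M$ from then on. Conversely, every run of $M$ can be simulated. The program depends on $M$ only through the instruction "add $e$".

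*Step 3: two counters.* Following Minsky [21], represent the registers by counters $a=\prod_i\pi_i^{R_i}$ and $b=0$, where $\pi_i$ is the $i$th prime. Replace each instruction by a block that first checks that $a>0$ and $b=0$, and stops otherwise.

Register instructions become multiplications or trial divisions of $a$ by $\pi_i$. These are carried out by emptying $a$ into $b$ and then $b$ into $a$, keeping any remainder in the line number. The instruction "add $e$" becomes multiplication by $\pi_2^e$, which uses a single line "add $\pi_2^e$ to $b$". Before an operation on the first stack, move $a$ into $b$, and move it back afterwards. In this way, the first stack is used only when $a=0$, and the second only when $b=0$.

Every loop inside a block empties a counter, so each block terminates from any configuration. An infinite run therefore eventually passes an initial check. From then on, it simulates the interpreter, with $R_i$ equal to the exponent of $\pi_i$ in $a$. The new program has a fixed number of lines.

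If $M$ is immortal, start the program at the beginning of a round, with $a=2^q$, $b=0$, and the state $q$ and stacks of an immortal configuration. The counter values during each round depend only on the current state of $M$ and on the bit popped, if any. By simulating these finitely many cases, we compute a bound $N$ on the counters in such a run. We also take $N$ larger than every constant added by the program.

*Step 4: the plane.* We encode the stacks by Cantor expansions, following Moore [22]. Assign to the lines of the program disjoint translates of the square $[0,2N+1]^2$, with local coordinates $(x,y)$. Instructions on $a$ and on the first stack act as follows, leaving $y$ unchanged.

| Instruction or branch | Range of $x$ | New value of $x$ |
|---|---|---|
| add $k$ to $a$ | $[0,\,2N+1-2k]$ | $x+2k$ |
| $a=0$ | $[0,1]$ | $x$ |
| $a>0$, decrement | $[2,\,2N+1]$ | $x-2$ |
| push the bit $\epsilon$ | $[0,1]$ | $(x+2\epsilon)/3$ |
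| pop the bit $\epsilon$ | $[2\epsilon/3,\,(2\epsilon+1)/3]$ | $3x-2\epsilon$ |

Instructions on $b$ and on the second stack act in the same way on $y$. Each map is followed by the translation to the square of the next line. Stopping lines contribute no rectangle. The number of rectangles is independent of $M$.

If $M$ is immortal, the bounded run of Step 3 gives an infinite orbit. Indeed, encode the counter $a$ and the stack $\epsilon_1\epsilon_2\cdots$ by $x=2a+\sum_i2\epsilon_i3^{-i}$, and similarly for $y$.

For the converse, assign a bit string $\sigma(s)$ to every $s\in[0,2)$. If $s\in[2\epsilon/3,(2\epsilon+1)/3]$ for a bit $\epsilon$, let $\sigma(s)$ be $\epsilon$ followed by $\sigma(3s-2\epsilon)$. Otherwise, let $\sigma(s)=000\cdots$. Decode $x$ as the counter $a=\lfloor x/2\rfloor$ and the stack $\sigma(x-2a)$, and similarly for $y$. Each row of the table takes a decoded configuration to its successor. An infinite orbit therefore gives an infinite run, and $M$ is immortal. ∎
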